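\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\LSM}{\mathcal{LSM}}
\newcommand{\Imp}{\mathit{Implies}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mc}{\mathrm{maxcut}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\kprod}{\mathrm{MAX\mbox{-}}k\mathrm{\mbox{-}PROD\mbox{-}CSP}}
\newcommand{\cl}{\langle\Gamma\rangle}

\begin{document}

\begin{center}
{\Large\bf Sums of Products, Breakpoints, and\\[2mm]
Weighted Constraint Satisfaction Problems}
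\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Yamakami studied constraint satisfaction problems whose measure is the product of the constraint values, and singled out a family of intermediate problems built from implication-like constraints. For a single product, these problems are solvable in polynomial time. We ask what happens when the measure is a sum of two products, or of any fixed number of them, and we answer for every finite set of nonnegative rational-valued constraints on every finite domain. If one product can be maximized in polynomial time, then the sum has a fully polynomial approximation scheme. Reaching accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ is NP-hard if the constraints can simulate a weighted implication, and is possible otherwise. In Yamakami's Boolean setting this gives three categories: PO problems, NP-hard problems with an approximation scheme, and inapproximable problems. The proof rests on a dichotomy for parametric valued constraint satisfaction. The number of breakpoints is exponential for languages that simulate the implication and polynomial for all others.

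\medskip
\noindent{\bf keywords:} constraint satisfaction problem, multiplicative measure, approximation scheme, parametric optimization, minimum cut
\end{quote}

\section{Maximization by a Sum of Products}

Creignou \cite{Cre95} and Khanna, Sudan, Trevisan, and Williamson \cite{KSTW01} classified the Boolean constraint satisfaction problems (CSPs) in which the sum of the constraint values is maximized. Yamakami \cite{Yam11} replaced the sum by the product and allowed unary constraints for free. Between an easy and a hard category he placed an intermediate one, bounded below by a product version of bipartite independent set and above by a flow design problem.

For a single product, this intermediate category collapses. Its constraints are log-supermodular, and logarithms turn the problem into a valued CSP that is solved by submodular minimization \cite{CCJK06}.\footnote{The same holds for log-supermodular constraints such as $2^{xyz}$, which the last clause of \cite[Theorem 1.1]{Yam11} counts as hard. We do not use that theorem.} Approximation cannot separate further categories, because repeating the constraints raises the approximation ratio to a power. Is there a natural multiplicative measure for which the implication-like constraints really are intermediate?

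One addition turns out to be enough. Fix a finite domain $D$ and a finite set $\FF$ of {\em constraints}, that is, functions $f:D^r\to\rat_{\geq0}$. A {\em weighted product} over $\FF$ is an expression
\[
 P(x)=2^{\beta}\prod_{c}f_c(x_c)^{w_c}.
\]
Here $f_c\in\FF$, $x_c$ is a tuple of variables, and the rationals $\beta$ and $w_c>0$ are written in binary.

\medskip
$\kprod(\FF)$:
\begin{itemize}
\item {\sc Instance:} weighted products $P_1,\ldots,P_k$ over $\FF$ on common variables $x_1,\ldots,x_n$.
\item {\sc Solution:} an assignment $x\in D^n$.
\item {\sc Measure:} the sum $P_1(x)+\cdots+P_k(x)$.
\end{itemize}

\noindent
This measure is a posynomial in the constraint values. Maximizing it amounts to finding the mode of a mixture of $k$ Markov random fields.

A solution is {\em $\varepsilon$-optimal} if its measure is at least $2^{-\varepsilon}$ times the optimum. An FPTAS finds such a solution in time polynomial in the instance size and $1/\varepsilon$. A {\em high-precision algorithm} does so in time polynomial in the instance size and $\log(1/\varepsilon)$. The latter notion takes the place of PO when measures are irrational. We call $\FF$ {\em tractable} if an optimal solution for $k=1$ can be found in polynomial time. Our main result follows.

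\begin{theorem}\label{main}
Let $\FF$ be a finite set of constraints on a finite domain, and fix $k\geq2$.
\begin{enumerate}
\item If $\FF$ is tractable and does not simulate $\Imp$, then $\kprod(\FF)$ has a high-precision algorithm.
\item If $\FF$ is tractable and simulates $\Imp$, then $\kprod(\FF)$ has an FPTAS, but it has no high-precision algorithm unless $\mathrm{P}=\mathrm{NP}$.
\item If $\FF$ is not tractable, then no polynomial-time algorithm approximates $\kprod(\FF)$ within a constant factor.
\end{enumerate}
\end{theorem}

Roughly, $\FF$ {\em simulates} $\Imp$ if its gadgets provide a quantity that can be both rewarded and penalized, together with an implication between two copies of that quantity. Definition \ref{def:sim} makes this precise. No unary constraints are assumed. The theorem takes the case $k=1$ as given. When the nonzero values in $\FF$ are powers of $2$, that case is settled by the dichotomy for valued CSPs \cite{KO15,KKR17,Bul17,Zhu20}.

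In the setting of \cite{Yam11}, the three categories can be listed explicitly. Let $\kprod^*(\FF)$ be the variant in which $\beta=0$, all exponents are $1$, constraints may be repeated, and arbitrary unary constraints may be given in the input by their tables. The measure is then a rational number of polynomial length.

\begin{theorem}\label{boolean}
Let $\FF$ be a finite set of constraints on $\{0,1\}$, and fix $k\geq2$. If $\FF\subseteq\ED$, then $\kprod^*(\FF)$ is in $\mathrm{PO}$. Otherwise, if $\FF\subseteq\LSM$, then it is NP-hard and has an FPTAS. Otherwise, it is NP-hard to approximate within any constant factor.
\end{theorem}

Here $\ED$ consists of the products of unary constraints, equalities, and disequalities, and $\LSM$ consists of the log-supermodular constraints. Every intermediate problem of \cite{Yam11} lands in the middle category.

Both theorems come from a statement about parametric optimization that does not mention running time. Let $\Gamma$ be a finite set of {\em cost functions} $D^r\to\real\cup\{\infty\}$. A {\em term} is a member of $\Gamma$ applied to a tuple of variables. Take terms $\varphi_1,\ldots,\varphi_m$, and let $X\neq\emptyset$ be the set of assignments on which all of them are finite. For $w\in\real^m_{\geq0}$, put $g_w=\sum_cw_c\varphi_c$ on $X$. Given $k$ such vectors $w^1,\ldots,w^k$, put
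\[
 \gamma(x)=\bigl(g_{w^1}(x),\ldots,g_{w^k}(x)\bigr),\qquad
 Q=\mathrm{conv}\,\gamma(X)+\real^k_{\geq0}.
\]
The vertices of $Q$ correspond to the linear pieces of $\lambda\mapsto\min_{x\in X}\lambda\cdot\gamma(x)$ on the positive orthant. For $k=2$, their number is the number of breakpoints plus one.

\begin{theorem}\label{break}
If $\Gamma$ does not simulate $\Imp$, then $Q$ always has at most $(m+1)^{Ck}$ vertices, where $C$ depends only on $\Gamma$. If $\Gamma$ simulates $\Imp$, then already for $k=2$ there are arbitrarily large instances with $2^{\Omega(\sqrt m)}$ vertices.
\end{theorem}

Carstensen \cite{Car83} showed that a parametric minimum cut can have exponentially many breakpoints. Theorem \ref{break} says that, among valued CSPs, a hidden cut problem is the only possible cause of superpolynomially many. Its upper bound is the main technical part of this paper. A familiar route to such bounds is to count edge directions \cite{OR04}. We use a recursion on the sizes of the local domains instead.

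Our hardness proof also applies to the product of two linear functions, a measure studied by Konno and Kuno \cite{KK92}. Matsui \cite{Mat96} proved its minimization NP-hard over general polytopes, and Goyal, Genc-Kaya, and Ravi \cite{GGR11} gave an FPTAS that covers $s$--$t$ cuts. We have not found the following complement to their result in the literature.

\begin{corollary}\label{cut}
Given a directed graph with two nonnegative capacity functions, it is NP-hard to find an $s$--$t$ cut that minimizes the product of its two capacities.
\end{corollary}

Several ingredients are borrowed. Forcing many binary choices with one squared linear form and geometric coefficients is in the spirit of \cite{PV91,Mat96}. Disser and Skutella \cite{DS13} obtained related hardness results for parametric flows. Approximation schemes for low-rank objectives by repeated linear optimization are well known \cite{GGR11,GR13}. Our enumeration of vertices extends the method of Eisner and Severance \cite{ES76}. The study of a valued language through its expressible unary functions follows Thapper and \v{Z}ivn\'y \cite{TZ16}.

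\section{Definitions and Basic Tools}

\subsection{Constraints and Their Costs}

We write $\log$ for the logarithm to base $2$. A Boolean constraint is written as the list of its values, so that $\Imp=(1,1,0,1)$. It is {\em log-supermodular} if $f(x\wedge y)f(x\vee y)\geq f(x)f(y)$ for all $x,y$.

The cost functions of a constraint set $\FF$ are the functions $-\log f$ for $f\in\FF$, with $-\log 0=\infty$. For any finite set $\Gamma$ of cost functions, $K$ denotes the subfield of $\real$ generated by their finite values. When $\Gamma$ comes from $\FF$, each fixed element of $K$ can be computed to $L$ bits in time $\poly(L)$. Likewise, the logarithm of a nonzero measure can be computed to $L$ bits in time polynomial in $L$ and the instance size.

We need one fact from number theory.

\begin{lemma}[{Baker \cite[Theorem 3.1]{Bak75}}]\label{baker}
For fixed distinct primes $p_1,\ldots,p_s$, there is a constant $C$ such that $|\sum_in_i\log p_i|\geq N^{-C}$ for every $N\geq2$ and every nonzero integer vector with $\max_i|n_i|\leq N$.
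\end{lemma}

Hence, for fixed $\FF$, the logarithms of two distinct nonzero values of a weighted product differ by at least $2^{-\poly(\mathrm{size})}$. If all exponents are $1$, they differ by at least $1/\poly(\mathrm{size})$.

\subsection{Expressibility and Simulation}

We identify a relation with the cost function that is $0$ on it and $\infty$ elsewhere. Let $\cl$ be the smallest set of $(K\cup\{\infty\})$-valued functions that contains $\Gamma$, the equality relation, and the constant functions, and is closed under the following operations.
\begin{enumerate}
\item {\sc Renaming:} permute or identify variables, or add dummy variables.
\item {\sc Addition:} add two functions.
\item {\sc Scaling:} multiply by a nonnegative element of $K$, where $0\cdot\infty=\infty$.
\item {\sc Minimization:} minimize over a variable.
\item {\sc Optimization:} replace a function by the relation consisting of its finite-valued minimizers.
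\end{enumerate}
Without the last operation and with integer scaling only, this is essentially the logarithmic form of T$_{\max}$-constructibility \cite{Yam11}. Closures of the present kind are standard for valued CSPs \cite{FZ16}.

A relation in $\cl$ is {\em definable}. Intersections, projections, and compositions of definable relations are definable. A function $T\to K$ is {\em expressible on $T$} if its extension by $\infty$ lies in $\cl$. Such a function remains expressible on every definable subset of $T$.

\begin{definition}\label{def:sim}
The set $\Gamma$ {\em simulates} $\Imp$ if there are a definable set $T\subseteq D^r$, a function $\sigma:T\to[0,1]$, and a definable relation $R\subseteq T\times T$ such that
\begin{itemize}
\item[(a)] both $\sigma$ and $-\sigma$ are expressible on $T$;
\item[(b)] $\sigma(s)\leq\sigma(t)$ for all $(s,t)\in R$;
\item[(c)] some $a,b\in T$ satisfy $\sigma(a)=0$, $\sigma(b)=1$, and $(a,a),(a,b),(b,b)\in R$.
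\end{itemize}
A constraint set simulates $\Imp$ if its set of cost functions does.
\end{definition}

Condition (a) matters. For example, a set of $\{0,1\}$-valued constraints never simulates $\Imp$, even when it contains that relation.

A {\em gadget} is the sum of a rational constant, of terms with positive rational weights, and of equality constraints. It may use auxiliary variables, over which it is minimized.

\begin{lemma}\label{gadget}
Fix $\varphi\in\cl$. For every integer $L\geq1$, there is a gadget with $O(1)$ terms whose value $\varphi_L$ is within $2^{-L}$ of $\varphi$ where $\varphi$ is finite, and is at least $2^L$ elsewhere. If $\Gamma$ comes from a constraint set, the gadget can be computed in time $\poly(L)$.
\end{lemma}

\begin{proof}
We use induction on the construction of $\varphi$. Let $C$ be a sufficiently large constant. Constants are replaced by rational approximations. For renaming, addition, and minimization, apply the same operation to gadgets of precision $L+C$. For scaling by $\alpha>0$, multiply $\varphi_{L+C}$ by a positive rational within $2^{-L-C}$ of $\alpha$. For scaling by $0$, use $2^{-L-C}\varphi_{2L+C}$. For optimization of a function that is finite somewhere, use $2^{L+C}(\varphi_{2L+2C}-\mu)$, where the rational $\mu$ is within $2^{-2L-2C}$ of $\min\varphi$.
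\end{proof}

\subsection{A Quadratic Problem over Implications}

All our lower bounds come from the next lemma. Call a Boolean vector {\em legal} if it satisfies a given list of implications $\xi_u\leq\xi_v$.

\begin{lemma}\label{quadratic}
Given a graph $G=([n],E)$, one can construct in polynomial time $O(n^2)$ Boolean variables, $O(n^2)$ implications, and affine functions $A,B$ with integer coefficients such that
\[
 \max\{A(\xi)+B(\xi)^2\mid \xi\text{ is legal}\}=\mc(G).
\]
If $E=\emptyset$, the maximum is attained at $2^n$ legal vectors with distinct values of $B$.
\end{lemma}

\begin{proof}
Take variables $x_i,y_i$ for $i\in[n]$. Put $\alpha_i=n4^i$ and $s_i=x_i+y_i-1$, and define
\[
 \Theta=\Bigl(\sum_i\alpha_is_i\Bigr)^2-2\sum_i\alpha_i^2s_i^2
   +\sum_{\{i,j\}\in E}(x_iy_j+x_jy_i).
\]
If all $s_i$ vanish, then $\Theta$ is the size of the cut defined by $x$. Otherwise, let $i$ be the largest index with $s_i\neq0$. Then
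\[
 \Theta\leq(16/9-2)\alpha_i^2+n^2<0 .
\]
Thus $\max\Theta=\mc(G)$.

Set $B=\sum_i\alpha_i(x_i-y_i)$. We have
\[
 \Bigl(\sum_i\alpha_i(x_i+y_i)\Bigr)^2-B^2=4\sum_{i,j}\alpha_i\alpha_jx_iy_j ,
\]
and $s_i^2=2x_iy_i-x_i-y_i+1$ on Boolean values. It follows that
\[
 \Theta-B^2=\sum_{i\neq j}c_{ij}x_iy_j+(\text{an affine function}),
\]
where $c_{ij}=4\alpha_i\alpha_j+1$ if $\{i,j\}\in E$ and $c_{ij}=4\alpha_i\alpha_j$ otherwise. Introduce variables $z_{ij}$ with the implications $z_{ij}\leq x_i$ and $z_{ij}\leq y_j$. Obtain $A$ from the right-hand side by replacing each $x_iy_j$ with $z_{ij}$. Since $c_{ij}>0$, every legal vector satisfies $A+B^2\leq\Theta$, with equality when $z_{ij}=x_iy_j$ for all $i\neq j$.

Finally, the $2^n$ choices with $y=1-x$ give distinct values of $B$.
\end{proof}

Let $\OO$ be the polytope cut out of the unit cube by these implications. It is an order polytope, so its vertices are exactly the legal vectors. Let $\Lambda\geq1$ be an integer of polynomial length that exceeds $|A|$ and $|B|$ on the whole cube. Define
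\[
 \delta=\frac1{10\Lambda^2},\qquad E_{\pm}=\exp\bigl(\delta^2A/2\pm\delta B\bigr).
\]
Then $|\ln E_\pm|\leq1/\Lambda$ on the cube.

\begin{lemma}\label{cosh}
The maximum of $\ln(E_++E_-)$ over $\OO$ is attained at a legal vector, and it lies within $\delta^2/1000$ of $\ln2+\delta^2\mc(G)/2$.
\end{lemma}

\begin{proof}
The function is convex and equals $\ln2+\delta^2A/2+\ln\cosh(\delta B)$. Now apply Lemma \ref{quadratic}, the bounds $t^2/2-t^4/12\leq\ln\cosh t\leq t^2/2$, and the estimate $\delta^4\Lambda^4/12=\delta^2/1200$.
\end{proof}

\section{Proof of the Main Theorem}

\subsection{From Breakpoints to Complexity}

We start with the approximation scheme, which does not depend on simulation.

\begin{proposition}\label{fptas}
If $\FF$ is tractable, then $\kprod(\FF)$ has an FPTAS.
\end{proposition}

\begin{proof}
Choose $N=\poly(k/\varepsilon)$ with $k\log(N+1)\leq\varepsilon N/2$, and expand
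\[
 (P_1+\cdots+P_k)^N=\sum_{\nu_1+\cdots+\nu_k=N}\binom{N}{\nu_1,\ldots,\nu_k}\prod_{j:\,\nu_j>0}P_j^{\nu_j}.
\]
There are at most $(N+1)^k$ summands. Each is a constant times a weighted product, so we can find a maximizer of each. At an optimal assignment, some summand is at least $\opt^N/(N+1)^k$. The maximizer of that summand is $\varepsilon/2$-optimal. Comparing the logarithms of the measures to accuracy $\varepsilon/4$ selects an $\varepsilon$-optimal candidate.
\end{proof}

Next we derive both lower bounds from simulation.

\begin{proposition}\label{hard}
If $\FF$ simulates $\Imp$, then a high-precision algorithm for $\kprod(\FF)$ with $k\geq2$ implies $\mathrm{P}=\mathrm{NP}$. Moreover, the second assertion of Theorem \ref{break} holds.
\end{proposition}

\begin{proof}
Take $T,\sigma,R$ from Definition \ref{def:sim}. In the construction of Lemma \ref{quadratic}, replace each variable $\xi_u$ by a tuple $t_u$ constrained to lie in $T$, and each implication by $R$. Call an assignment to the tuples {\em admissible} if it meets these constraints. By (b) and (c), the vectors $(\sigma(t_u))_u$ of admissible assignments lie in $\OO$ and include all its vertices. By (a), any affine function of this vector is a constant plus a nonnegative combination of functions expressible on $T$.

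Write each of the two costs $-\log E_\pm$ in this way, and add the constraints $T$ and $R$ to both. Round the coefficients, and replace each function by a gadget from Lemma \ref{gadget}, always with fresh auxiliary variables. This gives two weighted products $P_\pm$, together with some equality constraints.

Choose polynomially many bits of precision, and maximize over the auxiliary variables. On admissible assignments, $\ln P_\pm$ is then within $\delta^2/1000$ of $\ln E_\pm$. On all other assignments, $P_\pm\leq\delta^2/1000$. The two products have disjoint auxiliary variables, so they can be maximized simultaneously. We remove the equalities by merging variables. This preserves all the upper bounds, and it keeps the optimal extensions of admissible assignments.

By Lemma \ref{cosh}, the natural logarithm of the optimum of $P_++P_-$ is within $\delta^2/100$ of $\ln2+\delta^2\mc(G)/2$. A solution with $\varepsilon=\delta^2/100$ therefore reveals $\mc(G)$, and $\log(1/\varepsilon)$ is polynomial in $n$. For $k>2$, split $P_-$ into $k-1$ products by halving repeatedly.

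For the number of vertices, take $E=\emptyset$ and use the costs $-A\mp2\Lambda B$ instead. All legal vectors satisfy $A\leq-B^2$, and there are $2^n$ distinct pairs $(A,B)=(-B_0^2,B_0)$ among their values. Each such pair is the unique minimizer of $-A-2B_0B$ over the image of $\OO$. Since $|B_0|<\Lambda$, this objective is a positive combination of the two costs. Sufficiently precise gadgets therefore give, up to translation, a vertex of $Q$ near each of $2^n$ distinct points. They use $O(n^2)$ terms.
\end{proof}

The remaining claim is the key to the paper.

\begin{proposition}\label{key}
If $\Gamma$ does not simulate $\Imp$, then $Q$ has at most $(m+1)^{Ck}$ vertices, where $C$ depends only on $\Gamma$.
\end{proposition}

Propositions \ref{hard} and \ref{key} together give Theorem \ref{break}. We prove Proposition \ref{key} in Section \ref{sec:key}, after using it to finish the main theorem.

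\begin{proof}[Proof of Theorem \ref{main}]
Part (2) follows from Propositions \ref{fptas} and \ref{hard}.

For part (3), suppose that a constant-factor algorithm exists, and let $P$ be a weighted product. Run the algorithm on $k$ copies of $P^M$. By Lemma \ref{baker}, a suitable $M$ with polynomially many bits forces the answer to maximize $P$. So $\FF$ is tractable.

For part (1), we may try every nonempty set of indices as the set of products that are positive at an optimal solution. It thus suffices to treat the case where this set is $[k]$, and to compare the resulting candidates numerically at the end. Let $X$ be the set on which all products are positive. Tractability lets us test whether $X$ is empty. Put $\gamma(x)=(-\log P_j(x))_j$. Up to a translation this is the setting of Proposition \ref{key}, so $Q$ has polynomially many vertices.

Let $\lambda$ be a rational point of the probability simplex. A {\em query at $\lambda$} maximizes $\prod_jP_j^{\lambda_j+\eta^j}$. By Lemma \ref{baker}, we can take $\eta>0$ with polynomially many bits so that the answer $x$ minimizes $(\lambda\cdot\gamma,\gamma_1,\ldots,\gamma_k)$ lexicographically. Then $\gamma(x)$ is a vertex of $Q$ at which
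\[
 \psi(\lambda)=\min_{y\in X}\lambda\cdot\gamma(y)
\]
is attained. We can test whether two answers give the same vertex by comparing exponents of primes.

We maintain a list $W$ of answers that give distinct vertices, starting with one arbitrary query. For $x\in W$, fix a rational vector $\tilde\gamma(x)$ that is coordinatewise within $\varepsilon/4$ of $\gamma(x)$. The function $\tilde\psi(\lambda)=\min_{x\in W}\lambda\cdot\tilde\gamma(x)$ divides the simplex into polytopes on which it is linear. Query all corners of these polytopes, add the new answers to $W$, and repeat until no new vertex appears. Since $k$ is fixed, each round has polynomially many corners. Their bit length is polynomial in the instance size and $\log(1/\varepsilon)$. The number of rounds is at most the number of vertices of $Q$.

At termination, $\psi\geq\tilde\psi-\varepsilon/4$ at all corners. Since $\psi$ is concave, the same holds on the whole simplex. Thus, for every $\lambda$, some $x\in W$ satisfies $\lambda\cdot\gamma(x)\leq\psi(\lambda)+\varepsilon/2$.

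Let $x^*$ be optimal, put $\lambda_j=P_j(x^*)/\opt$, and let $H(\lambda)$ be the entropy of $\lambda$. For the corresponding $x\in W$, concavity of the logarithm gives
\[
 \log\sum_jP_j(x)\;\geq\;H(\lambda)-\lambda\cdot\gamma(x)
 \;\geq\;H(\lambda)-\lambda\cdot\gamma(x^*)-\varepsilon/2
 \;=\;\log\opt-\varepsilon/2 .
\]
Numerical comparison of the candidates now yields an $\varepsilon$-optimal solution.
\end{proof}

\subsection{Bounding the Number of Breakpoints}\label{sec:key}

Throughout this subsection, $\Gamma$ does not simulate $\Imp$. Fix the terms $\varphi_1,\ldots,\varphi_m$ and the set $X$, which is definable. Let $q=|D|^r$, where $r$ is the largest arity in $\Gamma$.

A vector $w$ is {\em generic} if, for $x,y\in X$, the equation $g_w(x)=g_w(y)$ implies $\varphi_c(x)=\varphi_c(y)$ for all $c$. The nongeneric vectors lie in finitely many hyperplanes.

For a nonempty set $Y\subseteq X$, put $\psi_Y(w)=\min_{y\in Y}g_w(y)$. Near a generic $w$ this function is linear, and $\partial\psi_Y/\partial w_c=\varphi_c(y)$ for every minimizer $y$. Let $Y_c$ be the projection of $Y$ to the tuple of variables in the $c$th term. We also regard $\varphi_c$ as a function on $Y_c$. The {\em level} of $Y$ is
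\[
 \ell(Y)=\max\{|Y_c|\mid\varphi_c\text{ is not constant on }Y\},
\]
or $0$ if all terms are constant on $Y$. Thus $\ell(Y)\leq q$.

Let $Y$ be definable. A {\em switch of $Y$ at $c$} is a definable set $T\subseteq Y_c$ with the following properties.
\begin{itemize}
\item The function $\varphi_c$ is not constant on $T$.
\item The function $-\varphi_c$ is expressible on $T$.
\item Every function expressible on $T$ is an affine function of $\varphi_c$.
\end{itemize}
Given a switch, shift and rescale $\varphi_c$ to a function $\sigma$ on $T$ with minimum $0$ and maximum $1$. Both $\sigma$ and $-\sigma$ are expressible on $T$. Define
\[
 Y^i=\{y\in Y\mid y_c\in T,\ \sigma(y_c)=i\}\quad(i=0,1),\qquad
 \Delta=\psi_{Y^1}-\psi_{Y^0}.
\]
The sets $Y^0$ and $Y^1$ are nonempty and definable.

We need three lemmas. The first says that every breakpoint is a zero of some $\Delta$. The second says that $\Delta$ depends only on terms that can tell $Y^0$ from $Y^1$. The third uses this to compute $\Delta$ at a lower level.

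\begin{lemma}\label{tie}
Let $Y$ be definable, and let $w\in K^m$ be strictly positive. If two minimizers of $g_w$ on $Y$ differ in the value of $\varphi_c$, then $Y$ has a switch at $c$ with $\Delta(w)=0$.
\end{lemma}

\begin{proof}
The set $S$ of minimizers is definable. On $S$ we have
\[
 -\varphi_c=\text{constant}+\sum_{d\neq c}(w_d/w_c)\varphi_d .
\]
Hence $-\varphi_c$ is expressible on $S$ and, by minimization, on $S_c$. Let $T$ be an inclusion-minimal definable subset of $S_c$ on which $\varphi_c$ is not constant.

Suppose that $u$ is expressible on $T$. The piecewise linear function $\tau\mapsto\min_T(u+\tau\varphi_c)$ has different slopes at $-\infty$ and $+\infty$, so it has a breakpoint $\tau_0\in K$. The function $u+\tau_0\varphi_c$ is expressible on $T$ whatever the sign of $\tau_0$. Its minimizers form a definable set on which $\varphi_c$ is not constant. By minimality this set is $T$, so $u$ is an affine function of $\varphi_c$.

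Thus $T$ is a switch. Both $Y^0$ and $Y^1$ meet $S$, which gives $\Delta(w)=0$.
\end{proof}

\begin{lemma}\label{independent}
Let $T$ be a switch of $Y$ at $c$. If $(Y^0)_d\cap(Y^1)_d\neq\emptyset$, then $\Delta$ does not depend on $w_d$ on $\real^m_{\geq0}$.
\end{lemma}

\begin{proof}
Put $Z=\{y\in Y\mid y_c\in T\}$. For $t\in T$, put
\[
 \Phi_t(w)=\min\{g_w(y)\mid y\in Z,\ y_c=t\}.
\]
For rational $w\geq0$, the function $t\mapsto\Phi_t(w)$ is expressible on $T$, hence affine in $\sigma$. Therefore
\begin{equation}\label{affine}
 \Phi_t(w)=\psi_{Y^0}(w)+\sigma(t)\Delta(w)\qquad(t\in T).
\end{equation}
By continuity, this holds for all $w\geq0$.

Suppose that $\Delta$ depends on $w_d$. Since $\Delta$ is continuous and piecewise linear, there is a generic positive rational $w$ at which $\eta=\partial\Delta/\partial w_d$ is nonzero. Fix this $w$ and put
\[
 G(y)=g_w(y)-\psi_{Y^0}(w)-\Delta(w)\sigma(y_c).
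\]
This function is expressible on $Z$. By \eqref{affine}, it is nonnegative, and for each $t\in T$ it has a zero $y$ with $y_c=t$. Differentiating \eqref{affine} with respect to $w_d$ gives a constant $\eta_0$ such that
\begin{equation}\label{zeros}
 \varphi_d(y)=\eta_0+\eta\,\sigma(y_c)\qquad\text{whenever }G(y)=0 .
\end{equation}

Glue two copies of $G$ along the variables of the $d$th term:
\[
 h(s,t)=\min\{G(y)+G(z)\mid y,z\in Z,\ y_c=s,\ z_c=t,\ y_d=z_d\}.
\]
Then $h\in\cl$, $h\geq0$, and $h(t,t)=0$ for $t\in T$. By \eqref{zeros}, $h(s,t)=0$ implies $\sigma(s)=\sigma(t)$. By the hypothesis of the lemma, $h$ is finite at some pair with $\sigma(s)=0$ and $\sigma(t)=1$. Consequently
\[
 \rho=\min\left\{\frac{h(s,t)}{\sigma(t)-\sigma(s)}\;\middle|\;s,t\in T,\ \sigma(s)<\sigma(t)\right\}
\]
is a positive element of $K$.

The function $h(s,t)+\rho\sigma(s)-\rho\sigma(t)$ lies in $\cl$ and is nonnegative. Its zero set is a definable reflexive relation on $T$. All its pairs satisfy $\sigma(s)\leq\sigma(t)$, and some pair $(s_0,t_0)$ satisfies $\sigma(s_0)<\sigma(t_0)$. The transitive closure $R$ of this relation is a finite composition, so it is definable and has the same properties.

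It remains to find a pair in $R$ that joins the two extreme values of $\sigma$. Consider
\[
 u(t)=\min\{\sigma(s)\mid(s,t)\in R\}.
\]
This function is expressible on $T$, hence affine in $\sigma$, and it satisfies $0\leq u\leq\sigma$. So $u=\kappa\sigma$ with $0\leq\kappa\leq1$. The pair $(s_0,t_0)$ shows that $\kappa<1$. Take $b$ with $\sigma(b)=1$, and then $a$ with $(a,b)\in R$ and $\sigma(a)=u(b)=\kappa$. Transitivity gives $u(a)\geq u(b)$, that is, $\kappa^2\geq\kappa$. Hence $\kappa=0$.

Now $T,\sigma,R,a,b$ satisfy Definition \ref{def:sim}, a contradiction.
\end{proof}

\begin{lemma}\label{descent}
For every switch of $Y$, there are nonempty definable sets $Z^0,Z^1\subseteq Y$ of level less than $\ell(Y)$ such that $\Delta-(\psi_{Z^1}-\psi_{Z^0})$ is linear on $\real^m_{\geq0}$.
\end{lemma}

\begin{proof}
Let $J=\{d\mid(Y^0)_d\cap(Y^1)_d=\emptyset\}$. Choose a nonnegative rational vector $v$ that vanishes on $J$, such that $g_v(x)=g_v(y)$ implies $\varphi_d(x)=\varphi_d(y)$ for all $d\notin J$ and $x,y\in X$. This again requires avoiding only finitely many hyperplanes. Let $Z^i$ be the set of minimizers of $g_v$ on $Y^i$.

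Every term outside $J$ is constant on $Z^i$. For $d\in J$, we have $(Z^i)_d\subseteq(Y^i)_d\subsetneq Y_d$. A term that is not constant on $Z^i$ is not constant on $Y$ either. Since $\ell(Y)>0$, it follows that $\ell(Z^i)<\ell(Y)$.

Given $w\geq0$, obtain $w'$ by setting the entries outside $J$ to zero. Lemma \ref{independent} gives $\Delta(w)=\Delta(w'+Mv)$ for all $M\geq0$. For large $M$,
\[
 \Delta(w'+Mv)=M\Delta(v)+\psi_{Z^1}(w')-\psi_{Z^0}(w').
\]
Hence $\Delta(v)=0$ and $\Delta(w)=\psi_{Z^1}(w')-\psi_{Z^0}(w')$. Finally, $\psi_{Z^i}(w)-\psi_{Z^i}(w')$ is linear in $w$, because the terms outside $J$ are constant on $Z^i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Each vertex of $Q$ is the unique minimizer in $\gamma(X)$ of some positive linear functional. A sufficiently small perturbation of the weights leaves a vertex near it. We may therefore assume that $w^1,\ldots,w^k$ are positive and rational, and that $w^1$ is generic. Write $w(\lambda)=\sum_j\lambda_jw^j$.

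Build a family $\YY$ as follows. Start with $X$, and for each switch of each member add the two sets from Lemma \ref{descent}. A member has at most $m2^q$ switches, and the level drops at each step. Thus the total number $H$ of switches of members of $\YY$ is at most $(m+1)^{C_0}$, where $C_0$ depends only on $q$.

We claim that, for each $\ell$, there are at most $(H+1)^{k\ell}$ open convex cones with the following properties. Their union is a dense subset of the positive orthant. On each of them, $\lambda\mapsto\psi_Y(w(\lambda))$ is linear for every $Y\in\YY$ of level at most $\ell$.

For $\ell=0$, the orthant itself will do. For the induction step, let $O$ be one of the cones for $\ell-1$. Consider a switch, say at $c$, of a member $Y$ of level $\ell$. By Lemma \ref{descent}, $\Delta(w(\lambda))$ is linear on $O$. On some open subset of $O$ it equals $\lambda\cdot(\gamma(y^1)-\gamma(y^0))$ for fixed $y^i\in Y^i$. Since $\varphi_c(y^0)\neq\varphi_c(y^1)$ and $w^1$ is generic, this linear function is nonzero. Remove from $O$ the zero sets of all these functions. They form at most $H$ hyperplanes, so at most $(H+1)^k$ open convex cones remain.

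Let $O'$ be one of the remaining cones, and suppose that $\psi_Y(w(\lambda))$ is not linear on $O'$ for some $Y\in\YY$ of level $\ell$. Then there are $y,z\in Y$ with $\gamma(y)\neq\gamma(z)$ that are both minimizers on a nonempty relatively open part, inside $O'$, of the hyperplane $\lambda\cdot(\gamma(y)-\gamma(z))=0$. The coefficients of this hyperplane lie in $K$, so that part contains a point $\lambda\in K^k$. Lemma \ref{tie} gives a switch of $Y$ with $\Delta(w(\lambda))=0$. This contradicts the choice of $O'$ and proves the claim.

Taking $\ell=q$ and $Y=X$ shows that $Q$ has at most $(H+1)^{kq}$ vertices.
\end{proof}

\subsection{The Boolean Case and Minimum Cuts}

We use the following consequence of the Boolean classification of Cohen, Cooper, Jeavons, and Krokhin \cite{CCJK06}, stated multiplicatively. If a finite Boolean constraint set $\FF$ is contained in neither $\ED$ nor $\LSM$, then maximizing one unweighted product over $\FF\cup\{(1,2),(2,1)\}$ is NP-hard.

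\begin{proof}[Proof of Theorem \ref{boolean}]
Suppose first that $\FF$ is contained in neither class. Repeat the constraints of a single product polynomially many times, and take $k$ copies of the result. By Lemma \ref{baker}, a constant-factor approximation then maximizes the original product exactly, which is NP-hard.

Next, let $\FF\subseteq\ED$, and put $\FF'=\FF\cup\{(1,0),(0,1),(1,2),(2,1)\}$. After collapsing variables that are joined by equalities or disequalities, a product over $\FF'$ is identically zero or splits into unary factors on independent variables. With Lemma \ref{baker}, this shows that $\FF'$ is tractable.

The same description shows that the cost functions of real-valued constraints in $\ED$ are closed under all five operations. Every definable relation is therefore closed under the coordinatewise sum modulo $2$ of three tuples. The three pairs in condition (c) sum to $(b,a)$, which violates (b). Thus $\FF'$ does not simulate $\Imp$, and Theorem \ref{main}(1) applies.

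Any unary constraint in the input can be reproduced, to polynomially many bits of relative precision, by a weighted product of the four added constraints. Distinct nonzero measures of the original instance have ratio at least $1+2^{-\poly(\mathrm{size})}$. Hence the high-precision algorithm finds an exact optimum.

Finally, let $\FF\subseteq\LSM$ and $\FF\nsubseteq\ED$. The proof of Proposition \ref{fptas} uses only integer exponents of polynomial magnitude. Each resulting product is maximized by submodular minimization \cite{CCJK06}. For this purpose, it suffices to round the logarithms to polynomially many bits, adding a tiny strictly submodular function to each term to preserve submodularity. This gives the FPTAS.

For hardness, take $f\in\FF\setminus\ED$. Its support is a nonempty sublattice of the cube. We construct a binary constraint in one of two ways.
\begin{itemize}
\item If some binary projection of the support is $\{00,01,11\}$, maximize $f$ over the other coordinates.
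\item Otherwise, since a sublattice is determined by its binary projections, the support is defined by constants and equalities. It is thus a cube, and $\log f$ is not affine on it. On some two-dimensional face, the log-supermodular inequality is strict. Pin the remaining free coordinates and maximize over the redundant ones.
\end{itemize}
In both cases, multiplication by rational unary constraints yields $(1,1,\mu,1)$ for a fixed $0\leq\mu<1$.

Use this constraint, with fresh auxiliary variables, for every implication of Lemma \ref{quadratic} in each of two products. Add rational unary constraints whose products approximate $E_+$ and $E_-$ within a factor $e^{\pm\delta^2/1000}$. A violated implication multiplies both products by $\mu$, whereas $|\ln E_\pm|\leq1/\Lambda$. If $\Lambda$ is chosen large enough, every optimal assignment is therefore legal. By Lemma \ref{cosh}, the optimum determines $\mc(G)$. For $k>2$, split one of the products as before.
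\end{proof}

\begin{proof}[Proof of Corollary \ref{cut}]
With $A,B,\Lambda$ as above, put $M=4\Lambda$ and $u_\pm=M-A/(2M)\pm B$. On the cube, $2\Lambda\leq u_\pm\leq6\Lambda$, and
\[
 u_+u_-=M^2-(A+B^2)+A^2/(4M^2),\qquad 0\leq A^2/(4M^2)\leq1/64 .
\]
Let $\xi_u=1$ mean that vertex $u$ lies on the source side. An affine function that is nonnegative on the cube is the cut capacity of a network whose arcs leave $s$ or enter $t$, with one arc from $s$ to $t$ for the constant. Represent $u_+$ and $u_-$ in this way. For each implication $\xi_u\leq\xi_v$, add an arc from $u$ to $v$ with both capacities equal to $6\Lambda$. An illegal cut then has both capacities at least $8\Lambda$, so it is not optimal. By Lemma \ref{quadratic}, the minimum product lies within $1/64$ of $M^2-\mc(G)$.
\end{proof}

This completes the proofs. We have not addressed whether Definition \ref{def:sim} can be decided from the tables of an arbitrary constraint set, nor how small the constant $C$ in Theorem \ref{break} can be.

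\end{document}
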